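# Distributed Online Submodular Maximization under Congestion: The Optimal Convergence Time on Every Bidirectional Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a team can learn to maximize a time-varying submodular function when its actions are relayed at a finite rate. For $n$ agents with $K$ actions each, Xu and Tzoumas report a convergence time proportional to $\bar d(K+\bar d)$, where $\bar d$ is the network's diameter. We prove that, on every connected bidirectional network, the optimal time for each agent to reach average regret $\varepsilon$ is
$$\Theta\big((K\Lambda+n\log K)/\varepsilon^2\big)$$
transmission slots. Here $\Lambda$ is the network's all-to-all routing congestion, and the constants are absolute. The reported time can therefore be improved by a factor of order $n/K$ on a ring, while on a binary tree every algorithm exceeds it by a factor nearly linear in $n$. The lower bound uses 2nd-order submodular functions that hide the rewards until a constant fraction of the actions reach one agent. The matching algorithm gathers sampled joint actions at many hubs in parallel. On trees and vertex-transitive networks, order $K\Lambda+n\log K$ slots are necessary even to approach half of the optimal value.

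## I. Introduction

Robot teams that track targets or monitor an area repeatedly face the problem
$$\max_{a_{i,t}\in\mathcal V_i,\ \forall i\in\mathcal N}\ f_t(\{a_{i,t}\}_{i\in\mathcal N}),\qquad t=1,2,\dots,\tag{1}$$
where $f_t$ is submodular and unknown in advance. An agent learns what its action contributed only by comparing it with the actions of others. On a mesh network, each comparison uses scarce communication time. The related work is as follows.

*a) Submodular coordination over networks:* The bandit algorithm of [2] is sequential, and those of [3], [4] restrict coordination to one hop. The Distributed Online Greedy (DOG) algorithm of Xu and Tzoumas [1] lets all agents act simultaneously and relays every action to everyone. Each agent has regret $\tilde O(\sqrt{(K+\bar d)T})$, which gives the ratio $1/(1+\kappa_f)$ on connected networks. The runtime analysis in [1] allots $O(\bar d)$ transmission times to each step. Later extensions assume enough bandwidth to prevent backlogs [5], or complete all relaying within one step [6].

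*b) Limits of learning with restricted feedback:* A fixed delay $d$ gives minimax bandit regret of order $\sqrt{(K+d\log K)T}$ [7]–[9]. Observing only $M$ of the $T$ rewards gives order $T\sqrt{K/M}$ [10]. Network-dependent bounds are known when the objective is an average of local losses [11], [12]. Such an objective can be aggregated along the way, whereas evaluating (1) requires the actions to meet.

This leaves the following question: *on a given network, what is the shortest convergence time of any algorithm, once every relayed action is paid for?*

**Contributions.** We answer the question up to absolute constants.

*a) Lower bound:* With $B$ transmission slots per step, any prescribed agent can be forced to incur regret of order
$$R\triangleq\min\Big\{T,\ \sqrt{T\big[K+(K\Lambda+n\log_2K)/B\big]}\Big\}.\tag{2}$$
The term $K\Lambda$ also arises for simple coverage functions. On trees and vertex-transitive networks, we prove a corresponding bound for the team's approximation guarantee (Section IV).

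*b) Matching algorithm:* Hub-based Online Greedy (HOG) has regret $O(R)$ at every agent and keeps DOG's approximation ratio (Sections III and IV).

*c) Convergence time:* The optimal time is governed by congestion, and the diameter does not determine it. In particular, the communication bound in [1, Proposition 2] fails in general. No algorithm can meet it on all networks while retaining DOG's regret (Section V).

## II. Distributed Online Submodular Maximization under Congestion

We use the following notation:

- $n=|\mathcal N|\ge2$ and $[T]=\{1,\dots,T\}$.
- The action sets $\mathcal V_i$ are disjoint and have size $K\ge2$. Their union is $\mathcal V$, and $L=\log_2K$.
- $f(a\mid\mathcal A)=f(\mathcal A\cup\{a\})-f(\mathcal A)$.
- $\mathcal A_t=\{a_{j,t}\}_{j\in\mathcal N}$ and $\mathcal A_{-i,t}=\mathcal A_t\setminus\{a_{i,t}\}$.

**Communication network.** The agents are the vertices of a known, connected, undirected graph $\mathcal G$ with diameter $\bar d$.

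**Communication time.** In each step, the agents act simultaneously and then communicate for $B\ge1$ slots of duration $\tau_c$. Executing $a_{j,t}$ creates a *record* at agent $j$, for example what its camera saw at step $t$. A *packet* contains one record or one number. In each slot, each agent can receive one packet from an adjacent agent. Records may be stored and copied freely.

**Feedback.** An agent that holds the step-$t$ records of a set $S\subseteq\mathcal N$ can evaluate $f_t(\{a_{j,t}\}_{j\in S})$. There is no other access to $f_t$.

**Definition 1** (Admissible Function). A function $f:2^{\mathcal V}\to\mathbb R$ is *admissible* if it is normalized, non-decreasing and submodular, has $f(a)\le1$ for all $a\in\mathcal V$, and is 2nd-order submodular:
$$f(a\mid\mathcal C)-f(a\mid\mathcal A\cup\mathcal C)\ \ge\ f(a\mid\mathcal B\cup\mathcal C)-f(a\mid\mathcal A\cup\mathcal B\cup\mathcal C)\tag{3}$$
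for all $a$ and all pairwise disjoint $\mathcal A,\mathcal B,\mathcal C$.

An *instance* is a sequence $f_1,\dots,f_T$ of admissible functions, fixed in advance.

**Definition 2** (Static Regret). Agent $i$'s regret is
$$\operatorname{Reg}_i=\max_{a\in\mathcal V_i}\ \mathbb E\sum_{t=1}^T\big[f_t(a\mid\mathcal A_{-i,t})-f_t(a_{i,t}\mid\mathcal A_{-i,t})\big].$$

**Problem 1.** Given $\varepsilon>0$, choose $B$, $T$ and an algorithm that minimize the time $BT\tau_c$, subject to $\operatorname{Reg}_i\le\varepsilon T$ for every agent and every instance.

The function class, the regret, and the charge of $\tau_c$ per action per hop follow [1]. We add an explicit limit on simultaneous transmissions. One could instead allow one packet per link and direction in each slot. Such a slot can be simulated by as many of ours as the maximum degree, so the two conventions agree up to constants on bounded-degree networks.

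As in [1], records are indivisible. Our lower bounds do not cover protocols that compress several records into one packet.

## III. Hub-Based Online Greedy Algorithm (HOG)

DOG delivers $n-1$ records to each agent for each step, so it needs $B\ge n-1$ to avoid a growing backlog. However, one agent that holds a joint action can compute everyone's marginal gain. We first ask how many joint actions can be gathered at once.

### A. Gathering Joint Actions in Parallel

**Definition 3** (Congestion). A *routing* assigns a random simple $j$–$k$ path $P_{jk}$ to every ordered pair $(j,k)\in\mathcal N^2$. The *congestion* of $\mathcal G$ is
$$\Lambda=\min_{\text{routings}}\ \max_{v\in\mathcal N}\ \frac1n\sum_{j,k}\Pr(v\in P_{jk}).$$

Endpoints count as part of a path, so $1\le\Lambda\le n$. This is a normalized fractional version of the forwarding index [13], and a uniform multicommodity flow program computes it [14].

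**Lemma 1** (Parallel Gathering). *There is an absolute constant $c_0$ such that every network has $q\ge n/(8\Lambda)$ agents, called hubs, for which the following tasks can be completed in order within $c_0n$ slots:*

1. *a fixed agent broadcasts one number;*
2. *every agent sends a separate packet to every hub;*
3. *every hub sends a separate packet to every agent.*

The proof is in Appendix I.

### B. HOG Algorithm

HOG groups the steps into frames of length $H$ and samples $m$ steps from each frame, where
$$H_0=\lceil c_0n/B\rceil,\qquad m=\min\{q,H_0\},\qquad g=\lceil H_0/m\rceil,\qquad H=mg.$$
Each frame thus contains at least $c_0n$ slots. The agents learn by mirror descent with the hybrid regularizer of Zimmert and Seldin [9]. Let $D_\Psi$ be the Bregman divergence of $\Psi(p)=\sum_a\psi(p(a))$, where
$$\psi(x)=-2\alpha_1\sqrt x+\alpha_2x\ln x,\qquad \alpha_1=\sqrt{T/(Hm)},\qquad\alpha_2=\sqrt{T/(HL)}.$$
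Define the losses $\ell_{i,t}(a)=1-f_t(a\mid\mathcal A_{-i,t})\in[0,1]$.

**Algorithm 1: HOG for agent $i$.** Let $p_1,p_2$ be uniform on $\mathcal V_i$. For each frame $e=1,2,\dots$:

1. At every step of frame $e$, **draw** $a_{i,t}$ independently from $p_e$.
2. **Receive** a fresh uniform offset $o_e\in[g]$, drawn by the fixed agent. Set $S_e=\{(e-1)H+o_e+ug:0\le u<m\}$.
3. **Send** the record of the $u$-th step of $S_e$ to the $u$-th hub, for each $u$.
4. If $i$ is the hub for step $t$, **return** $\ell_{j,t}(a_{j,t})$ to each agent $j$.
5. **Estimate** $\displaystyle\hat\ell_e(a)=\frac1m\sum_{t\in S_e}\frac{\mathbf 1(a_{i,t}=a)}{p_e(a)}\,\ell_{i,t}(a)$.
6. **Update** $p_{e+2}=\arg\min_p\{\langle p,\hat\ell_e\rangle+D_\Psi(p,p_e)\}$ over distributions on $\mathcal V_i$.

Lines 2–6 run during frame $e+1$, using the schedule of Lemma 1. The agents continue to act at every step.

## IV. Approximation Guarantees

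Let $\mathcal A^{\mathsf{OPT}}$ be a fixed joint action that maximizes $\sum_tf_t$. Let $\kappa_f\in[0,1]$ be the curvature, that is, the least number with $f_t(a\mid\mathcal V\setminus\{a\})\ge(1-\kappa_f)f_t(a)$ for all $a$ and $t$. Throughout, $O$, $\Omega$ and $\Theta$ hide only absolute constants, which we have not optimized.

**Theorem 1** (Performance of HOG). *On every network and instance, HOG has $\operatorname{Reg}_i=O(R)$ for all $i$, and*
$$\mathbb E\sum_{t=1}^Tf_t(\mathcal A_t)\ \ge\ \frac1{1+\kappa_f}\sum_{t=1}^Tf_t(\mathcal A^{\mathsf{OPT}})-O(nR).\tag{4}$$

**Theorem 2** (Regret Lower Bound). *Fix any network, any agent $i$, and any $K\ge2$ and $B,T\ge1$. For every algorithm, some instance has $\operatorname{Reg}_i=\Omega(R)$. This holds even if a central controller sees all evaluations instantly and chooses all actions and transmissions.*

The three terms in (2) have different causes:

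- *Exploration:* the term $K$ is the usual cost of bandit feedback.
- *Throughput:* the term $K\Lambda/B$ arises because only an $O(B/\Lambda)$ fraction of the joint actions can be gathered.
- *Latency:* the term $nL/B$ arises because gathering one joint action takes order $n$ slots, however small the diameter is.

Theorem 1 does not use (3), while Theorem 2 holds under it. Hence 2nd-order submodularity does not improve the minimax regret. Moreover, the throughput cost already appears for target coverage.

**Proposition 1** (Coverage Functions). *For every network and algorithm, there is a weighted coverage instance on which*
$$\max_i\operatorname{Reg}_i=\Omega\big(\min\{T,\sqrt{K\Lambda T/B}\}\big).$$
*Each action covers at most two targets, and each target is accessible to at most two agents.*

A regret lower bound does not by itself constrain (4), because the approximation ratio leaves slack. The next theorem constrains (4) directly, since $1/(1+\kappa_f)\ge1/2$.

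**Theorem 3** (Lower Bound for Approximate Coordination). *There are absolute constants $c_1,\varepsilon_0>0$ with the following property. Let $\mathcal G$ be a tree or vertex-transitive, let $K\ge8$, and let $BT\le c_1(K\Lambda+nL)$. For every algorithm, some instance has*
$$\mathbb E\sum_{t=1}^Tf_t(\mathcal A_t)\ \le\ \frac12\sum_{t=1}^Tf_t(\mathcal A^{\mathsf{OPT}})-\varepsilon_0nT.$$

The proofs are in Appendices II–V.

## V. Runtime Analysis

**Proposition 2** (Congestion of Standard Networks). *A tree has $n/2\le\Lambda\le n$. A vertex-transitive network has $1+\bar d/2\le\Lambda\le1+\bar d$.*

*Proof.* Removing a centroid of a tree leaves components of size at most $n/2$. Hence at least $n^2/2$ ordered pairs are routed through it.

In a vertex-transitive network, uniformly random shortest paths minimize the total load and spread it equally. Thus $\Lambda$ is one plus the mean distance. If $u,v$ are at distance $\bar d$, then $\operatorname{dist}(u,x)+\operatorname{dist}(v,x)\ge\bar d$ for every $x$. Averaging over $x$ shows that the mean distance is at least $\bar d/2$. ∎

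**Theorem 4** (Optimal Convergence Time). *For every network and every $\varepsilon$ below an absolute constant, the value of Problem 1 is*
$$\Theta\big(\tau_c\,(K\Lambda+n\log K)/\varepsilon^2\big).$$
*HOG attains it with any $B\le\Lambda$.*

*Proof.* For small $\varepsilon$, Theorems 1 and 2 show that $T=\Theta([K+(K\Lambda+nL)/B]/\varepsilon^2)$ steps are necessary and sufficient. Multiply by $B\tau_c$. ∎

The table gives the coefficient of $\tau_c/\varepsilon^2$, with all entries up to constants.

| Network | $\bar d$ | $\Lambda$ | $\bar d(K+\bar d)$, as in [1] | Optimal |
|---|---|---|---|---|
| Ring | $n$ | $n$ | $Kn+n^2$ | $Kn$ |
| Square torus | $\sqrt n$ | $\sqrt n$ | $K\sqrt n+n$ | $K\sqrt n+n\log K$ |
| Cube-connected cycles | $\log n$ | $\log n$ | $K\log n+\log^2n$ | $K\log n+n\log K$ |
| Balanced binary tree | $\log n$ | $n$ | $K\log n+\log^2n$ | $Kn$ |

By Theorems 1 and 3, for $K\ge8$ the last column is also the optimal time to reach the ratio $1/(1+\kappa_f)$ with a fixed small error per agent.

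**Remark 1** (Comparison with DOG). The bound in [1, Theorem 2] omits logarithms and has the factor $n^2/\epsilon$ for total error $\epsilon=n\varepsilon$. Since its error term decays as $T^{-1/2}$, we read this factor as $n^2/\epsilon^2=1/\varepsilon^2$.

On a balanced binary tree with $K=2$, Theorem 2 shows that regret $O(\sqrt{(K+\bar d)T})$ for large $T$ requires $B=\Omega(n/\log n)$. In contrast, [1, Proposition 2] allots $B=O(\log n)$. The tree has degree at most three, so the conflict persists under per-link limits. The guarantee in [1, Theorem 1], which counts steps and presumes timely delivery, is unaffected.

**Remark 2** (Evaluation Time). Each hub makes $n+1$ evaluations per frame. If an evaluation takes time $\tau_f$, HOG's bound holds with $\tau_c+\tau_f$ in place of $\tau_c$.

## VI. Conclusion

We characterized the minimax regret and the optimal convergence time of distributed online submodular maximization on every connected bidirectional network. The optimal time consists of a throughput cost $K\Lambda$ and a latency cost $n\log K$. Gathering sampled joint actions at parallel hubs attains both.

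**Future work.** It remains open to find tight bounds for directed networks and compressible records, to extend Theorem 3 to all networks, and to decide whether coverage functions force the latency cost.

## Appendix I: Proof of Lemma 1

We find $q$ hubs and a simple path from every agent to every hub, such that each vertex lies on at most $3n$ paths. The choice of hubs adapts the extremal arguments used for well-linked sets [15], [16].

If $n<4\Lambda$, one hub with shortest paths suffices. Otherwise, put $q=\lfloor n/(4\Lambda)\rfloor\ge n/(8\Lambda)$.

**Choosing the hubs.** Let $Z\subseteq\mathcal N$ with $|Z|\le q$. In an optimal routing, the expected number of paths meeting $Z$ is at most $qn\Lambda\le n^2/4$. So at least $3n^2/4$ ordered pairs lie in a common component of $\mathcal G-Z$. Hence $\mathcal G-Z$ has a unique component $C(Z)$ with at least $3n/4$ vertices.

Choose $Q$ to minimize $|C(Q)|$ subject to $|Q|\le q$. If $|Z|<q$, adding a vertex of $C(Z)$ to $Z$ strictly shrinks the large component, so $|C(Z)|>|C(Q)|$. It follows that $|Q|=q$ and
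$$C(Z)\cap Q\ne\emptyset\qquad\text{whenever }|Z|<q,\tag{5}$$
since otherwise $C(Z)\subseteq C(Q)$. The members of $Q$ are the hubs.

**Assigning agents to hubs.** Put $b=\lfloor n/(2q)\rfloor\ge\Lambda$. Consider the flow problem with sinks $Q$, a supply of at most one at each vertex, and a throughput capacity of $b$ at each vertex. Throughput includes flow that starts or ends at the vertex.

A cut removes a vertex set $Z$ at cost $b|Z|$, together with the supplies of all vertices that can still reach $Q$. If $|Z|\ge q$, it costs at least $bq$. If $|Z|<q$, it costs at least $|C(Z)|\ge bq$ by (5).

There is therefore an integral flow of value $bq$, in which each hub absorbs exactly $b$ units. It gives disjoint sets $U_h$ of size $b$, for $h\in Q$, and a path from each $u\in U_h$ to $h$. Every vertex lies on at most $b$ of these paths.

**Constructing the paths.** To route from an agent $j$ to a hub $h$, choose $u\in U_h$ uniformly. Follow $P_{ju}$ from the optimal routing, and then the path from $u$ to $h$. Summed over all $(j,h)$, the expected number of visits to any vertex is at most
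$$n\Lambda/b+b\cdot n/b\le2n.$$

For fixed $h$, these routes form a single-sink flow with unit supplies. By flow integrality, we can replace it by $n$ simple paths while at most rounding up each vertex's throughput. The total load is then at most $2n+q\le3n$.

**Scheduling.** We use the theorem of Leighton, Maggs and Rao [17]. If packets follow edge-simple paths of length at most $d$ in a directed graph, and each arc lies on at most $c$ paths, then they can be delivered in $O(c+d)$ slots with at most one packet per arc per slot.

Replace each agent $v$ by an arc $v^-\to v^+$, and each link $uv$ by the arcs $u^+\to v^-$ and $v^+\to u^-$. Then $c\le3n$ and $d\le2n$. Let $v$ receive a packet in the slot when that packet crosses $v^-\to v^+$. This is a valid schedule of length $O(n)$ for task 2. The reversed paths handle task 3, and a spanning tree handles task 1 in $n$ slots. ∎

## Appendix II: Proof of Theorem 1

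Fix agent $i$ and an action $a^\star$, and let $p^\star$ be the point mass on $a^\star$. All iterates are positive because $\psi'(0+)=-\infty$. Optimality in line 6 gives
$$\langle p_e-p^\star,\hat\ell_e\rangle\le D_\Psi(p^\star,p_e)-D_\Psi(p^\star,p_{e+2})+\big[\langle p_e-p_{e+2},\hat\ell_e\rangle-D_\Psi(p_{e+2},p_e)\big].\tag{6}$$

Coordinates with $p_{e+2}(a)\ge p_e(a)$ contribute at most zero to the bracket. Since $\psi''$ is decreasing, Taylor's theorem bounds the contribution of each other coordinate by $\hat\ell_e(a)^2/(2\psi''(p_e(a)))$.

Condition on the actions and offsets of earlier frames, on $o_e$, and on the other agents' actions in frame $e$. Agent $i$'s draws in frame $e$ remain independent with law $p_e$. Thus $\hat\ell_e(a)$ has mean $\mu(a)=\frac1m\sum_{t\in S_e}\ell_{i,t}(a)\in[0,1]$ and variance at most $1/(mp_e(a))$.

We have $2\psi''(x)=\alpha_1x^{-3/2}+2\alpha_2/x$. By Cauchy–Schwarz, the conditional expectation of the bracket is at most
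$$\sum_a\left[\frac{p_e(a)^{3/2}\operatorname{Var}\hat\ell_e(a)}{\alpha_1}+\frac{p_e(a)\mu(a)^2}{2\alpha_2}\right]\le\frac{\sqrt K}{\alpha_1m}+\frac1{2\alpha_2}.$$

Each step of the frame belongs to $S_e$ with probability $m/H$, independently of the frame's actions. The frame's expected regret against $a^\star$ is therefore $H\,\mathbb E\langle p_e-p^\star,\hat\ell_e\rangle$.

Sum (6) over the complete frames, defining the last updates even if they are never executed. The odd and even frames telescope separately, each starting from a divergence of at most $2\alpha_1\sqrt K+\alpha_2L$. An incomplete frame costs at most $\min\{H,T\}\le\sqrt{HT}$. Hence
$$\operatorname{Reg}_i\le5\sqrt{gKT}+4\sqrt{HLT}.$$
Now $g\le2+8c_0\Lambda/B$, $H\le2+2c_0n/B$ and $L\le K$. Together with $\operatorname{Reg}_i\le T$, this gives $\operatorname{Reg}_i=O(R)$.

For (4), we follow the argument of [1]. Fix $t$ and write $r_i=f_t(a_{i,t}\mid\mathcal A_{-i,t})$, $r_i^\star=f_t(a_i^{\mathsf{OPT}}\mid\mathcal A_{-i,t})$ and $I=\{i:a_{i,t}\ne a_i^{\mathsf{OPT}}\}$. Curvature and submodularity give
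$$f_t(\mathcal A^{\mathsf{OPT}})+(1-\kappa_f)\sum_{i\in I}r_i\ \le\ f_t(\mathcal A^{\mathsf{OPT}}\cup\mathcal A_t)\ \le\ f_t(\mathcal A_t)+\sum_{i\in I}r_i^\star.$$
Since $\sum_ir_i\le f_t(\mathcal A_t)$, and $r_i=r_i^\star$ outside $I$,
$$f_t(\mathcal A^{\mathsf{OPT}})\le(1+\kappa_f)f_t(\mathcal A_t)+\sum_{i\in\mathcal N}(r_i^\star-r_i).$$
Sum over $t$ and take expectations. ∎

## Appendix III: Proof of Theorem 2

All our lower bounds allow the central controller. They use random instances, and averaging then yields a fixed instance.

### A. Hiding the rewards

Smooth functions of two variables were used to build hard submodular instances in [18], and the limits of evaluating only small sets were studied in [19]. Our construction must also satisfy (3).

Fix a non-decreasing $C^3$ function $\chi$ that equals $0$ on $(-\infty,3]$ and $1$ on $[4,\infty)$. Let $C_\chi\ge1$ bound its first three derivatives in absolute value, and put $\eta=e^{-4}/(7C_\chi)$.

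Give the agents weights $w_j>0$, and let $\omega=\max_jw_j$. Each action $a$ inherits its agent's weight, denoted $w_a$. For hidden rewards $\theta:\mathcal V\to\{0,1\}$, define
$$s(\mathcal A)=\sum_{a\in\mathcal A}w_a,\qquad z(\mathcal A)=\sum_{a\in\mathcal A}w_a\theta(a),\qquad f^\theta(\mathcal A)=\frac{1-e^{-s(\mathcal A)}+\eta\,z(\mathcal A)\,\chi(s(\mathcal A))}{\omega}.\tag{7}$$

**Lemma 2.** *The function $f^\theta$ is admissible.*

*Proof.* On $y,z\ge0$, let $F(y,z)=1-e^{-s}+\eta z\chi(s)$, where $s=y+z$. A partial derivative of order $k\in\{1,2,3\}$, with $j$ differentiations in $z$, equals
$$(-1)^{k-1}e^{-s}+\eta\big[z\chi^{(k)}(s)+j\chi^{(k-1)}(s)\big].$$
For $k=1$, this is positive. For $k=2,3$, the bracket vanishes unless $s\in[3,4]$, where its absolute value is at most $7C_\chi$. So all second partial derivatives are nonpositive, and all third partial derivatives are nonnegative.

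Adding new actions to a set shifts $(s-z,z)$ by a nonnegative vector. Integrating the partial derivatives along such shifts gives monotonicity, submodularity, and (3) for $a\notin\mathcal A\cup\mathcal B\cup\mathcal C$. For other $a$, (3) is trivial or follows from submodularity.

Finally, $F(0,0)=0$ and $\nabla F(0,0)=(1,1)$. Concavity along nonnegative directions gives $F\le y+z$, so $f^\theta(a)\le1$. ∎

Take $f_t=f^{\theta_t}$. We say that step $t$ is *opened* when some agent first holds step-$t$ records of total weight greater than $3$. Before that, evaluations of $f_t$ do not depend on $\theta_t$. Afterwards, they reveal at most the values $\theta_t(a_{j,t})$ for $j\in\mathcal N$.

### B. The cost of opening a step

Gathering costs also underlie the communication lower bounds of [20]. Here we measure them with prices. Let $\lambda$ be a probability vector on $\mathcal N$. Let $\rho(j,k)$ be the least total price of the vertices on a $j$–$k$ path, endpoints included. The minimax theorem applied to Definition 3 gives
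$$\Lambda=\max_\lambda\ \frac1n\sum_{j,k}\rho(j,k).\tag{8}$$

Charge $\lambda_v$ whenever agent $v$ receives a record. The total charge over the horizon is at most $BT$. Bringing the step-$t$ records of a set $S$ to agent $v$ costs at least
$$\sum_{j\in S}\big(\rho(j,v)-\lambda_j\big)\ \ge\ \sum_{j\in S}\rho(j,v)-1.\tag{9}$$
Different steps have different records, so their costs add.

**Lemma 3.** *Suppose opening requires more than $\beta n$ records, and put $D=\lceil\beta n/(2B)\rceil$. Then step $t$ is not opened before the actions of step $t+D-1$ are selected.*

*Proof.* The case $D=1$ is immediate. If $D\ge2$, then $\beta n>2$. The opening agent must then receive more than $\beta n-1>\beta n/2>(D-1)B$ packets, at a rate of at most one per slot. ∎

The next lemma is the standard change-of-measure argument [10], [21]. We include it because our observations can be requested long after an action is played.

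**Lemma 4.** *Let $M>0$ and $\Delta=\frac16\min\{1,\sqrt{K/M}\}$. Draw $a^\star\in\mathcal V_i$ uniformly. Given $a^\star$, draw the $\theta_t(a)$, for $a\in\mathcal V_i$, as independent Bernoulli variables with means $\frac12+\Delta\mathbf 1(a=a^\star)$. Suppose an algorithm learns about them only by reading $\theta_s(a_{i,s})$ for at most $M$ adaptively chosen past steps $s$. Then $\Pr(a_{i,t}=a^\star)\le3/4$ for every $t$.*

*Proof.* Fix the algorithm's randomness. Let $\mathbb P_a$ be the law of its observations given $a^\star=a$, and let $\mathbb P_0$ be the law when all means are $1/2$. Let $M_a$ count its observations of action $a$.

The chain rule gives $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le4\Delta^2\mathbb E_0M_a$. By the inequalities of Pinsker and Jensen,
$$\frac1K\sum_a\mathbb P_a(a_{i,t}=a)\le\frac1K+\Delta\sqrt{2M/K}\le\frac34.\qquad∎$$

### C. Completing the proof

For a positive probability vector $\pi$, take $w_j=3\pi_j+\mathbf 1(j=i)$, and set $\theta_t=0$ outside $\mathcal V_i$. The total weight is $4$. Therefore
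$$f_t(a\mid\mathcal A_{-i,t})=\text{constant}+\gamma\,\theta_t(a),\qquad\gamma=\eta w_i/\omega\ge\eta/4.$$
Opening a step requires the records of a set $S$ with $\pi(S)>2/3$.

**Exploration and throughput.** Let $\lambda$ attain (8), and choose
$$\pi_j=\frac1{n\Lambda}\sum_k\rho(j,k).$$
For any $S$ with $\pi(S)>2/3$ and any $v$, the triangle inequality and symmetry give
$$2n\sum_{j\in S}\rho(j,v)\ \ge\ \sum_{j,k\in S}\rho(j,k)\ \ge\ n\Lambda\big(1-2\pi(\mathcal N\setminus S)\big)\ \ge\ \frac{n\Lambda}3.$$

By (9), each opening costs at least $\Lambda/6-1$, which is at least $\Lambda/12$ if $\Lambda\ge12$. So at most $M=\min\{T,12BT/\Lambda\}$ steps are opened. This bound is trivial if $\Lambda<12$.

Draw the rewards as in Lemma 4. Given $a^\star$, the action $a_{i,t}$ is independent of $\theta_t$. The expected regret is thus at least
$$\frac{\gamma\Delta T}4=\Omega\Big(\min\big\{T,\sqrt{KT(1+\Lambda/B)}\big\}\Big).\tag{10}$$

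**Latency.** Now take $\pi$ uniform, so Lemma 3 applies with $D=\lceil n/(3B)\rceil$. We repeat rewards in blocks, as in [7], [8].

Put $E=\min\{\lfloor L\rfloor,T\}$ and label agent $i$'s actions by a surjection onto $\{0,1\}^E$. Form $E$ epochs of length $P=\lfloor T/E\rfloor$. In each epoch, form $b=\lfloor P/D'\rfloor$ blocks of length $D'=\min\{D,P\}$. Set $\theta_t=0$ on all leftover steps.

Each block receives an independent fair bit. During a block of epoch $e$, set $\theta_t(a)=1$ exactly when the $e$-th bit of $a$'s label equals the block's bit. By Lemma 3, the actions in a block are independent of its bit, so the algorithm matches it half of the time in expectation.

Some fixed action matches a majority bit in every epoch. A sum of $b$ independent fair signs has expected absolute value at least $\sqrt{b/3}$, by Hölder's inequality and its fourth moment. Using $b\ge P/(2D')$ and $P\ge T/(2E)$, the expected regret is at least
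$$\frac{\gamma ED'}2\sqrt{b/3}\ \ge\ \frac{\gamma E}2\sqrt{D'P/6}=\Omega\Big(\min\big\{T,\sqrt{nLT/B}\big\}\Big).\tag{11}$$

The larger of (10) and (11) is $\Omega(R)$. ∎

## Appendix IV: Proof of Proposition 1

Let $\lambda$ attain (8). By averaging, some permutation $\sigma$ has $\sum_j\rho_j\ge\Lambda$, where $\rho_j=\rho(j,\sigma(j))$.

For each agent $j$, create two targets $x_j^0,x_j^1$ of weight $1/2$. At step $t$, action $a\in\mathcal V_j$ covers $x_j^{\theta_t(a)}$, and every action of $\sigma(j)$ covers $x_j^0$. The resulting coverage function is admissible. Given the other agents' actions, the marginal gain of $a$ is $\theta_t(a)/2$ plus a term that does not depend on $a$.

An evaluation depends on $\theta_t(a_{j,t})$ only if it includes the records of both $j$ and $\sigma(j)$. Let $M_j$ count the steps for which some agent holds both records. Each such meeting costs at least $\rho_j-\lambda_j-\lambda_{\sigma(j)}$, and each record belongs to at most two pairs. Hence
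$$\sum_jM_j\rho_j\le2BT+2T\le4BT.$$
Put $\pi_j=\rho_j/\sum_k\rho_k$ and $M=32BT/\Lambda$. By Markov's inequality, every run satisfies $\sum_j\pi_j\mathbf 1(M_j>M)\le1/8$.

Draw each agent's rewards independently as in Lemma 4. For a fixed $j$, treat the other agents' rewards as internal randomness. Modify the algorithm so that observations of $j$'s rewards beyond the first $\lfloor M\rfloor$ steps read return zero. The run is unchanged unless $M_j>M$, so Lemma 4 gives
$$\Pr(a_{j,t}=a_j^\star)\le3/4+\Pr(M_j>M).$$
Consequently $\sum_j\pi_j\,\mathbb E\operatorname{Reg}_j\ge\Delta T/16$, which proves the claim. ∎

## Appendix V: Proof of Theorem 3

Use (7) with $w_j=8/(\eta n)$ for all $j$. Put $\beta=3\eta/8$, $\varepsilon_0=\eta/8$ and $c_1=\beta^2/384$. Opening a step now requires more than $\beta n$ records. Every joint action $\mathcal A$ satisfies
$$0\le f_t(\mathcal A)-\eta\sum_{a\in\mathcal A}\theta_t(a)\le\eta n/8.$$

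It suffices to construct rewards such that each agent has an action with reward $1$ at all steps, while $\mathbb E\,\theta_t(a_{j,t})\le1/4$ for all $j,t$. The optimum then averages at least $\eta n$ per step, and the algorithm averages at most $3\eta n/8$. By hypothesis, one of the following cases holds.

**Case 1: $BT\le2c_1nL$.** Let $D$ be as in Lemma 3, and let $E=\lfloor\log_8K\rfloor\ge L/6$. Then $T\le ED$. Label each agent's actions by a surjection onto $[8]^E$, and draw a uniform secret in $[8]^E$.

In the $e$-th block of $D$ steps, an action has reward $1$ exactly when its $e$-th digit matches the secret's. By Lemma 3, each selected action does so with probability $1/8$. An action labeled by the secret always has reward $1$.

**Case 2: $BT\le2c_1K\Lambda$.** We claim that the number of opened steps is at most
$$24BT/(\beta^2\Lambda)\le K/8.$$
If $n<8/\beta^2$, the left side is at least $T$, because $\Lambda\le n$. Otherwise, it suffices to find prices under which each opening costs at least $\beta^2\Lambda/24$.

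*Trees.* Root the tree. While at least $\beta n/2$ vertices remain, choose a deepest vertex whose remaining subtree has at least that size. Add it to a set $Z$ and delete its subtree. At the end, $1\le|Z|\le2/\beta$, and every component of $\mathcal G-Z$ has fewer than $\beta n/2$ vertices.

Take $\lambda$ uniform on $Z$. In any opening, more than $\beta n/2$ records have paths that meet $Z$. By (9), the cost is at least $\beta^2n/4-1\ge\beta^2n/8\ge\beta^2\Lambda/8$.

*Vertex-transitive networks.* Take $\lambda$ uniform on $\mathcal N$. Packing disjoint balls along a shortest path of length $\bar d$ shows that a ball of radius $r$ has at most $n(2r+1)/\bar d$ vertices. For $r=\lfloor\beta\bar d/6\rfloor$, the ball therefore has at most $\beta n/2$ vertices. This also holds if $r=0$, when the ball is a single vertex.

More than $\beta n/2$ records must then travel more than $\beta\bar d/6$ hops each. By Proposition 2, the cost is at least $\beta^2\bar d/12\ge\beta^2\Lambda/24$. This proves the claim.

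Finally, choose an independent uniform action $a_j^\star$ for each agent, and set $\theta_t(a)=\mathbf 1(a=a_j^\star)$ for $a\in\mathcal V_j$. Fix $j$, the algorithm's randomness, and the other agents' special actions. Consider the run in which all of $j$'s rewards are zero. It opens at most $K/8$ steps. The true run is identical unless $a_j^\star$ is one of the actions that $j$ plays at those steps. Therefore
$$\Pr(a_{j,t}=a_j^\star)\le\frac{K/8+1}K\le\frac14.\qquad∎$$
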